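\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\LCA}{\operatorname{LCA}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Bhat}{\widehat B}
\newcommand{\Shat}{\widehat S}
\newcommand{\That}{\widehat T}

\begin{document}
\title{Testing and Learning Hierarchical Structure in\\ Stochastic Blockmodels in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hierarchical stochastic blockmodel organizes the $K\times K$ matrix $B$ of block probabilities along a tree. We show that an unknown tree can be tested for and approximately learned in polynomial time, with no assumption of assortativity, balance, bounded depth or separation. We need two or three estimates of $B$ with independent $\sigma$-sub-Gaussian errors, which one network with known blocks of size at least two provides. For any $k$ and fixed $\eta>0$, we find a tree with branching at most $(1+\eta)k$ whose squared misfit to $B$ is within a polylogarithmic factor of $\sigma^2K^{3/2}$ plus the best misfit at branching $k$. The noise itself has squared size $\sigma^2K^2$. The resulting test tolerates approximate hierarchies, and at $k=0.6K$ its separation rate for an exact null is minimax up to logarithms. We also estimate any hierarchical matrix with $d$ parameters with risk $O(\sigma^2d+\sigma^2K^{3/2}\log^{5/2}K)$. The learning and estimation bounds extend to one $n$-vertex network with unknown blocks of size at least two, with remainder $n^{3/2}$ up to logarithms. Repeated motifs behave differently. Repeating one motif can reduce the attainable risk by a polynomial factor, but estimators that are polynomials of polylogarithmic degree gain at most a polylogarithmic factor over our bound in the worst case.
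\end{abstract}

\section{Introduction}

Many networks consist of communities that are themselves grouped into larger communities. A connectome is a convenient example. Its vertices fall into anatomical regions, and the regions fall into two hemispheres. If all regions of one hemisphere attach to the other hemisphere in the same way, a large part of the connectivity matrix collapses to one number. If the hemispheres are also copies of each other, the number of parameters is halved again.

Al-Qadhi, Levin and Lyzinski \cite{ALL} formalize these two savings, hierarchy and repetition, in the repeated motif hierarchical stochastic blockmodel (RMHSBM). They compare it with an unrestricted blockmodel when the tree and the matching between copies are supplied in advance, and they regard the search over all structures as intractable. They ask for a method that retrieves hierarchies without assortativity, which fails in their brain data. They also show that a test must tolerate small departures from the model to be useful.

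We carry out this search for hierarchies, approximately and in polynomial time. There are two obstacles. The first is that there are superexponentially many trees. The second is that, in a noisy estimate of the $K\times K$ block matrix, noise can contribute order $\sigma^2K^2$ to the residual of every parsimonious tree. Even a constant-factor approximation to the least squares tree is then uninformative about weaker structure. We reduce this floor to $\sigma^2K^{3/2}$, up to logarithms, for all trees simultaneously (Theorem~\ref{thm:surr}). This gives a test, a fitted tree and an estimator (Theorems~\ref{thm:tree}, \ref{thm:est} and~\ref{thm:net}). We then show that low-degree polynomial estimators cannot collect the further saving from repetition (Theorem~\ref{thm:motif}).

\subsection{Hierarchical structures and their recovery}

Likelihood-based methods \cite{CMN,Peix} allow general hierarchies but search for them heuristically. Provable polynomial-time methods \cite{Lyz,Li,LLL,FR} rely on assortativity, disassortativity or spectral separation. For a fixed input matrix, approximation algorithms are known for ultrametric fitting \cite{AC,CDKPT}, which is the monotone case, and have been studied for cograph editing \cite{DLE}, which is the two-valued binary case. Such guarantees concern the residual of the input and so meet the second obstacle above.

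For unstructured blockmodels, exhaustive least squares attains the minimax rate \cite{GLZ}. The exponent $3/2$ is familiar from singular value thresholding \cite{Chat} and neighborhood smoothing \cite{ZLZ}, and Luo and Gao \cite{LG} identify it as a barrier for low-degree polynomials. These two efficient methods need a small nuclear norm or nearly equal rows. A hierarchy with large branching need have neither: two rows in one hemisphere agree only outside that hemisphere, which is the set we are trying to find.

We borrow several ideas. Bounding noise uniformly over a convex relaxation is in the spirit of \cite{GV}. The directed graph in our tree algorithm is a weighted form of one used for modular decomposition \cite{EGMS}, and its recursion resembles recursive sparsest cut \cite{Das}. The main new ingredients are a description of all trees by matrices of small nuclear norm, and its use to replace the data by a vector-valued matrix from which most of the effect of the noise has been removed.

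\subsection{Motifs and unknown matchings}

Repeated motifs were introduced into hierarchical blockmodels in \cite{Lyz}. Pooling the copies of a motif requires aligning them, which is a graph matching problem. Low-degree barriers are known for detecting correlation between graphs \cite{DDL} and for aligning several graphs \cite{EG}. Our lower bound is of the same kind but concerns estimation of the connection probabilities. It uses the cumulant method of Schramm and Wein \cite{SW}.

\section{Background and Setup}

Throughout, $K\ge3$ and $\ell=1+\log_2K$. The symbols $c,C$ denote positive absolute constants. For a matrix $U$ indexed by $[K]$ we ignore the diagonal and write $\|U\|^2=\sum_{u\ne v}|U_{uv}|^2$. Entries may be vectors, in which case $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Our convex programs can be solved to any accuracy in polynomial time \cite{GLS}, and we suppress the numerical error.

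\subsection{Stochastic blockmodels}

In a conditional stochastic blockmodel (SBM), the vertices are partitioned into $K$ blocks. Edges are independent, with probability $B_{uv}$ between blocks $u$ and $v$. Until Section~\ref{sec:net} the blocks are known, as in \cite{ALL}, and we use the data only through the following assumption.

\begin{ass}\label{ass}
We observe symmetric matrices $Y^i=B+Z^i$, $i=1,2,3$. The variables $Z^i_{uv}$, $u<v$, are independent and satisfy $\E e^{tZ^i_{uv}}\le e^{t^2\sigma^2/2}$ for all real $t$.
\end{ass}

One network whose blocks have at least $s\ge2$ vertices satisfies this with $\sigma=1/s$. To see this, split the vertex pairs between two blocks into three groups of size at least $s^2/4$, and average within each group. The variances need not be equal or known. The assumption therefore also covers a population of networks in which each subject's block probabilities carry independent, centered, bounded perturbations.

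\subsection{Hierarchical blockmodels}

\begin{defn}
A \emph{hierarchy} $T$ is a rooted tree with leaf set $[K]$ in which each internal node $\nu$ has $k_\nu\ge2$ children. We identify a node with the set of leaves below it. A \emph{cell} is a product $I\times J$ of two distinct siblings, and $\calH(T)$ is the space of symmetric matrices that are constant on every cell. The \emph{branching} of $T$ is $\max_\nu k_\nu$, and its number of parameters is $d(T)=\sum_\nu\binom{k_\nu}{2}$.
\end{defn}

The cells partition the ordered pairs of distinct indices, and no ordering is imposed on their values. Since $\sum_\nu(k_\nu-1)=K-1$, branching at most $k$ implies $d(T)\le k(K-1)/2$. Restricting a hierarchy to a subset of the leaves increases neither its branching nor $d(T)$. We write $\LCA(u,v)$ for the smallest node containing $u$ and $v$. The misfit of a matrix is measured by
\[
\err_T(U)=\min_{H\in\calH(T)}\|U-H\|^2,\qquad
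\err_k(U)=\min\{\err_T(U):T\text{ has branching at most }k\}.
\]
When $U$ is vector-valued, so is $H$.

\subsection{Repeated motifs}

For $2\le q\le K$, let $\calR_q$ be the following class of one-motif matrices $B$ with entries in $[0,1]$. The set $[K]$ is partitioned into metablocks, and all entries between different metablocks are equal. Within every metablock, $B_{uv}=\Theta_{\phi(u)\phi(v)}$ for one symmetric $q\times q$ matrix $\Theta$ and a map $\phi:[K]\to[q]$. The partition, the motif $\Theta$ and the matching $\phi$ are unknown. Using binary trees above the metablocks and within the fibers of $\phi$ in each metablock, we see that $\err_q(B)=0$ on $\calR_q$.

\section{Main Results}

If $v\notin\LCA(u,a)$, every $H\in\calH(T)$ satisfies $H_{uv}=H_{av}$. We measure a hierarchy by a weighted sum of violations of these equalities, and we relax the weights to a convex set.

\begin{defn}\label{def:X}
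Let $\calX$ be the set of nonnegative arrays $X(u,a,v)$ on $[K]^3$, vanishing unless $u,a,v$ are distinct, such that
\begin{itemize}
\item[i.] $X(u,a,v)=X(a,u,v)$ and $\sum_aX(u,a,v)\le\ell$;
\item[ii.] for each $a$, the matrix $X_a=(X(u,a,v))_{u,v}$ can be written as $p_a\mathbf 1^\top+N_a$, with $\|p_a\|_1\le\ell$ and $\|N_a\|_*\le2\ell^2$.
\end{itemize}
For $X\in\calX$ put
\[
Q_X(U,V)=\sum_{u,a,v}X(u,a,v)\,\langle U_{uv}-U_{av},\,V_{uv}-V_{av}\rangle,
\qquad Q_X(U)=Q_X(U,U).
\]
\end{defn}

The next lemma, proved in Appendix~\ref{app:surr}, places every hierarchy in $\calX$, whatever its depth or branching.

\begin{lem}\label{lem:X}
For a hierarchy $T$, let $X^T(u,a,v)=\mathbf 1\{v\notin\LCA(u,a)\}/|\LCA(u,a)|$ for $u\ne a$, and let $X^T(u,u,v)=0$. Then $X^T\in\calX$, and every symmetric vector-valued $U$ satisfies
\[
\tfrac14\err_T(U)\le Q_{X^T}(U)\le4\ell\,\err_T(U).
\]
\end{lem}

The statistic $Q_X(Y^1,Y^2)$ is unbiased for $Q_X(B)$. Its summands have both signs, so multiplicative approximation algorithms do not apply to it. We restore positivity by finding a symmetric vector-valued matrix $G$ and the smallest $\delta\ge0$ such that
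\begin{equation}\label{eq:prog}
|Q_X(Y^1,Y^2)-Q_X(G)|\le\tfrac12Q_X(G)+\delta\qquad\text{for all }X\in\calX.
\end{equation}
These constraints are linear in the Gram matrix of the entries of $G$, and a violated constraint can be found by a semidefinite program over $\calX$. Thus $G$ is computable in polynomial time, without knowledge of $\sigma$.

\begin{thm}\label{thm:surr}
Under Assumption~\ref{ass}, with probability at least $1-1/K$, every hierarchy $T$ satisfies
\[
\err_T(G)\le48\ell\,\err_T(B)+C\sigma^2K^{3/2}\ell^{5/2}
\quad\text{and}\quad
\err_T(B)\le48\ell\,\err_T(G)+C\sigma^2K^{3/2}\ell^{5/2}.
\]
\end{thm}

The proof is in Appendix~\ref{app:surr}. The matrix $G$ is not an estimate of $B$. It reproduces only the misfits, and this is possible even when $B$ cannot be estimated with error smaller than order $\sigma^2K^2$.

\subsection{Finding and testing a hierarchy}

It remains to fit a tree to $G$. In the next lemma, proved in Appendix~\ref{app:tree}, neither the approximation ratio nor the exponent of the running time depends on $k$.

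\begin{lem}\label{lem:fit}
Given a symmetric vector-valued $U$, $k\ge2$ and $\eta\in(0,1]$, a randomized polynomial-time algorithm returns a hierarchy $\That$ with branching at most $(1+\eta)k$. With probability at least $1-1/K$ it satisfies $\err_{\That}(U)\le C\eta^{-2}\ell^3\err_k(U)$.
\end{lem}

Applying the lemma to $G$ gives our main result, which is also proved in Appendix~\ref{app:tree}.

\begin{thm}\label{thm:tree}
Let Assumption~\ref{ass} hold for an arbitrary symmetric $B$. Let $k\ge2$ and $\eta\in(0,1]$.
\begin{itemize}
\item[i.] In randomized polynomial time one can find a hierarchy $\That$ with branching at most $(1+\eta)k$ such that, with probability at least $1-2/K$,
\[
\err_{\That}(B)\le C\eta^{-2}\ell^7\big(\err_k(B)+\sigma^2K^{3/2}\big).
\]
\item[ii.] Given $\sigma$ and a tolerance $\varepsilon\ge0$, there is a randomized polynomial-time test of
\[
H_0:\ \err_k(B)\le\varepsilon^2\qquad\text{against}\qquad
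H_1:\ \err_{(1+\eta)k}(B)>C\eta^{-2}\ell^7\big(\varepsilon^2+\sigma^2K^{3/2}\big)
\]
whose two error probabilities are each at most $2/K$.
\end{itemize}
\end{thm}

For hierarchies with large branching, as in the example of two hemispheres, unlimited computation does not improve the exponent. The following is proved in Appendix~\ref{app:low}.

\begin{thm}\label{thm:low}
Consider an SBM with $K$ known blocks of size $s\ge2$, and put $\sigma=1/s$. If $K$ exceeds an absolute constant, then for every test of $\err_{0.6K}(B)=0$ against $\err_{0.9K}(B)\ge c\sigma^2K^{3/2}$, the two worst-case error probabilities sum to at least $1/2$.
\end{thm}

\subsection{Penalized estimation}

If $T$ were known, we would average over its cells, at a variance cost of order $\sigma^2d(T)$. We choose the averaging operator by a penalized convex program instead. Let $S(uv,ab)$ be a doubly stochastic matrix indexed by ordered pairs of distinct indices. Call $S$ \emph{compatible} with $X$ if $S(uv,ab)=0$ whenever $a=v$, and
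\begin{equation}\label{eq:comp}
\sum_bS(uv,ab)\le X(u,a,v)\quad(a\ne u),\qquad
\sum_uS(uv,ab)\le X(v,b,a)\quad(b\ne v).
\end{equation}
Let $(\widehat X,\Shat)$ minimize $Q_X(Y^1,Y^2)+\sigma^2\|S\|_F^2$ over compatible pairs with $X\in\calX$. Let $\Bhat$ be the symmetric part of $\Shat Y^3$.

\begin{thm}\label{thm:est}
Under Assumption~\ref{ass} with $\sigma$ given, $\Bhat$ is computable in polynomial time and
\[
\E\|\Bhat-B\|^2\le C\min_T\big\{\ell\,\err_T(B)+\sigma^2d(T)\big\}+C\sigma^2K^{3/2}\ell^{5/2},
\]
where the minimum is over all hierarchies.
\end{thm}

The proof is in Appendix~\ref{app:est}. If $B\in\calH(T)$ and $d(T)\ge K^{3/2}\ell^{5/2}$, the bound has the same order as the one available when the tree is known.

\subsection{Unknown block memberships}\label{sec:net}

Now suppose that we see only one adjacency matrix $A$ on $n\ge9$ vertices, with independent edges and arbitrary $P=\E A$. Hierarchies have the vertices as leaves. Call $(T,H)$ \emph{admissible} if $H\in\calH(T)$ is the edge probability matrix of an SBM whose blocks all have at least two vertices. A hierarchy on such blocks extends to one on the vertices with the same branching and at most $n$ more parameters.

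\begin{thm}\label{thm:net}
From $A$ one can compute in polynomial time an estimator $\widehat P$ such that, for every admissible $(T,H)$,
\[
\E\|\widehat P-P\|^2\le C\big(\|P-H\|^2\log n+d(T)+n^{3/2}\log^2n\big).
\]
Given $k\ge2$ and $\eta\in(0,1]$, one can also find in randomized polynomial time a hierarchy $\That$ with branching at most $(1+\eta)k$. With probability at least $1-C/n$, it satisfies
\[
\err_{\That}(P)\le C\eta^{-2}\big(\|P-H\|^2+n^{3/2}\big)\log^6n
\]
for every admissible $(T,H)$ with branching at most $k$.
\end{thm}

The proof, in Appendix~\ref{app:net}, obtains replicates by pairing vertices that have similar rows.

\subsection{What repetition adds}

Our last result compares three risks on the one-motif class. An estimator has \emph{degree $D$} if each of its entries is a polynomial of degree at most $D$ in the adjacency matrix.

\begin{thm}\label{thm:motif}
Consider an SBM with $K\ge16$ known blocks of size $s\ge2$. Put $\sigma=1/s$, let $2\le q\le K$, and write $R(\Bhat)=\sup_{B\in\calR_q}\E\|\Bhat-B\|^2$.
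\begin{itemize}
\item[i.] Exhaustive least squares satisfies $R\le C\sigma^2(q^2+K\ell)$.
\item[ii.] The estimator of Theorem~\ref{thm:est} satisfies $R\le C\sigma^2(Kq+K^{3/2}\ell^{5/2})$.
\item[iii.] Every estimator of degree $D\ge1$ satisfies $R\ge c\,\sigma^2(Kq+K^{3/2})/D^{16}$.
\end{itemize}
\end{thm}

The proof is in Appendix~\ref{app:motif}. The term $K^{3/2}$ in part iii is the barrier of \cite{LG}, which we rederive in our setting. The term $Kq$ is the cost of estimating each copy separately. It persists even if the metablocks and the motif are revealed, so it is due entirely to the unknown matching. At $q=K^{2/3}$, for example, part i is of order $\sigma^2K^{4/3}$. Parts ii and iii are both of order $\sigma^2K^{5/3}$, up to logarithms, when $D$ is polylogarithmic.

\section{Discussion and Conclusion}

The two savings in the RMHSBM have different computational costs. An unknown hierarchy can be tested for, approximately found and used for estimation in polynomial time, at a price of about $\sigma^2K^{3/2}$. An unknown matching can make the saving from repetition unavailable to low-degree methods. Theorem~\ref{thm:motif}(iii) is a statement about polynomials. It is evidence of hardness for all efficient algorithms, and not a proof of it.

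Several questions remain. Our programs are large, and we have not implemented them. The fitted tree may exceed the target branching by a factor $1+\eta$, and the logarithmic factors are not optimized. Theorem~\ref{thm:net} does not improve as the network becomes sparse. Finally, perturbations that are correlated across pairs of blocks fall outside Assumption~\ref{ass}.

\appendix
\section{Supporting results}

We use the following published facts. Sub-Gaussian variables are centered, as in Assumption~\ref{ass}.
\begin{itemize}
\item[(F1)] \cite[Theorem 4.4.5]{Ver} A $K\times K$ matrix with independent $\sigma$-sub-Gaussian entries has operator norm at most $C\sigma(\sqrt K+t)$ with probability at least $1-2e^{-t^2}$.
\item[(F2)] \cite{HKZ} If $z$ has independent $\sigma$-sub-Gaussian coordinates and $M$ is a fixed matrix, then $|Mz|^2\le\sigma^2(2\|M\|_F^2+3t\|M\|_\op^2)$ with probability at least $1-e^{-t}$.
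\item[(F3)] \cite{BLM} Let $f$ be a function of $N$ independent variables. If changing one variable changes $f$ by at most $h$, then $\bbP(|f-\E f|>t)\le2e^{-2t^2/(Nh^2)}$. If the variables lie in $[-1,1]$ and $f$ is convex and $1$-Lipschitz, then $f$ differs from its median by more than $t$ with probability at most $4e^{-t^2/16}$.
\item[(F4)] \cite{LR} In a directed graph on $m\ge2$ vertices with nonnegative capacities, one can find in polynomial time a nonempty proper set $M$ that minimizes the capacity leaving $M$, divided by $|M|(m-|M|)$, within a factor $C\log m$.
\item[(F5)] \cite[binary observation model]{SW} Let $(x,p)$ be random, with $x$ real and $p\in[1/4,3/4]^N$. Given $(x,p)$, let the $A_i$ be independent Bernoulli$(p_i)$ variables. Every polynomial $f$ of degree at most $D$ satisfies
\[
\E(f(A)-x)^2\ge\E x^2-\sum_{\alpha\subseteq[N],\,|\alpha|\le D}16^{|\alpha|}\,\kappa\big(x,(p_i)_{i\in\alpha}\big)^2,
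\]
where $\kappa$ denotes the joint cumulant.
\end{itemize}

We also record two inequalities for $X\in\calX$ and symmetric vector-valued $U$. Definition~\ref{def:X}(i) gives
\begin{equation}\label{eq:up}
0\le Q_X(U)\le4\ell\|U\|^2.
\end{equation}
If $S$ is compatible with $X$, then Jensen's inequality and \eqref{eq:comp} give
\begin{equation}\label{eq:bias}
\|U-SU\|^2\le\sum_{uv,ab}S(uv,ab)\big(2|U_{uv}-U_{av}|^2+2|U_{va}-U_{ba}|^2\big)\le4Q_X(U).
\end{equation}

\section{Proofs of Lemma \ref{lem:X} and Theorem \ref{thm:surr}}\label{app:surr}

\begin{proof}[Proof of Lemma~\ref{lem:X}]
Fix $a$. List the indices as $u_1=a,u_2,\dots,u_K$ in nondecreasing order of $m_i=|\LCA(u_i,a)|$. The ancestors of $a$ are nested, so $\LCA(u_i,a)=\{u_1,\dots,u_{m_i}\}$ and $m_i\ge i$. Put $p_a(a)=0$ and $p_a(u_i)=1/m_i$ for $i\ge2$. Then $\|p_a\|_1\le\ln K\le\ell$. Together with the symmetry of $X^T$, this also proves Definition~\ref{def:X}(i).

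Let $N_a=X^T_a-p_a\mathbf 1^\top$. Its first row is zero. For $i\ge2$, row $i$ of $-N_a$ is $1/m_i$ times the indicator of $\{1,\dots,m_i\}$. The binary expansion of $m_i$ splits this set into dyadic intervals of distinct lengths. Write $-N_a=\sum_{j,h}N^{j,h}$, where $N^{j,h}$ retains the rows with $2^j\le m_i<2^{j+1}$ and, in each such row, the interval of length $2^h$ if there is one. There are at most $\ell^2$ terms.

In $N^{j,h}$, let $R_I$ be the set of rows that use the interval $I$. The sets $R_I$ are disjoint, the intervals $I$ are disjoint, and all of them lie in $\{1,\dots,2^{j+1}\}$. Each block $R_I\times I$ has rank one and entries at most $2^{-j}$. By Cauchy--Schwarz,
\[
\|N^{j,h}\|_*\le2^{-j}\sum_I\sqrt{|R_I|\,|I|}\le2.
\]
Hence $\|N_a\|_*\le2\ell^2$, and $X^T\in\calX$.

For $H\in\calH(T)$ we have $Q_{X^T}(U)=Q_{X^T}(U-H)$, so \eqref{eq:up} gives the upper bound. For the lower bound, let $S^T$ be the operator that averages over each cell. If $(u,v)$ and $(a,b)$ lie in the same cell $I\times J$, then $\LCA(u,a)\subseteq I$ and $\LCA(v,b)\subseteq J$. The two sums in \eqref{eq:comp} are $1/|I|$ and $1/|J|$ when they are nonzero. So $S^T$ is compatible with $X^T$. Since $\err_T(U)=\|U-S^TU\|^2$, the lower bound follows from \eqref{eq:bias}.
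\end{proof}

\begin{lem}\label{lem:lin}
Let $Z$ be one of the noise matrices in Assumption~\ref{ass}, and let $F(u,a,v)$ be a deterministic array bounded in absolute value by $h$. For $t\ge1$, with probability at least $1-K^{-t}/4$,
\[
\sup_{X\in\calX}\Big|\sum_{u,a,v}X(u,a,v)F(u,a,v)Z_{uv}\Big|\le Ch\sigma\sqrt t\,\ell^2K^{3/2}.
\]
\end{lem}

\begin{proof}
Set $Z_{uu}=0$ and $W_a=(F(u,a,v)Z_{uv})_{u,v}$. Each row of $W_a$, and each of its two triangles, has independent $h\sigma$-sub-Gaussian entries. By (F1), the sub-Gaussian tail bound and a union bound, with the stated probability we have, for all $a$,
\[
\|W_a\|_\op\le Ch\sigma\sqrt{tK},\qquad\|W_a\mathbf 1\|_\infty\le Ch\sigma\sqrt{tK\ell}.
\]
Definition~\ref{def:X}(ii) gives $|\langle X_a,W_a\rangle|\le\ell\|W_a\mathbf 1\|_\infty+2\ell^2\|W_a\|_\op$. Sum over $a$.
\end{proof}

Let $\Delta$ be the smallest nonnegative number such that
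\begin{equation}\label{eq:Delta}
|Q_X(Y^1,Y^2)-Q_X(B)|\le\tfrac12Q_X(B)+\Delta\qquad\text{for all }X\in\calX.
\end{equation}

\begin{lem}\label{lem:noise}
For $t\ge1$, we have $\Delta\le Ct\sigma^2K^{3/2}\ell^{5/2}$ with probability at least $1-K^{-t}$. Consequently $\E\Delta\le C\sigma^2K^{3/2}\ell^{5/2}$.
\end{lem}

\begin{proof}
The difference in \eqref{eq:Delta} equals $Q_X(B,Z^1)+Q_X(B,Z^2)+Q_X(Z^1,Z^2)$. The symmetry of $X$ gives
\begin{equation}\label{eq:sym}
Q_X(U,Z)=2\sum_{u,a,v}X(u,a,v)(U_{uv}-U_{av})Z_{uv}.
\end{equation}
With probability at least $1-K^{-t}/4$, all entries of $Z^1$ and $Z^2$ are bounded by $\zeta=C\sigma\sqrt{t\ell}$. On this event, the terms of \eqref{eq:sym} for $Q_X(B,Z^i)$ with $|B_{uv}-B_{av}|>8\zeta$ contribute at most $Q_X(B)/4$ in absolute value. The remaining terms are covered by Lemma~\ref{lem:lin} with $h=8\zeta$. For $Q_X(Z^1,Z^2)$, condition on $Z^1$ and use that lemma with $h=2\zeta$. A union bound over the four events gives the first claim, and integrating the tail gives the second.
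\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surr}]
The pair $(B,\Delta)$ is feasible in \eqref{eq:prog}, so the optimal $\delta$ is at most $\Delta$. Comparing \eqref{eq:prog} with \eqref{eq:Delta} gives $Q_X(G)\le3Q_X(B)+4\Delta$ and $Q_X(B)\le3Q_X(G)+4\Delta$. Take $X=X^T$ and apply Lemma~\ref{lem:X}:
\begin{equation}\label{eq:transfer}
\err_T(G)\le48\ell\,\err_T(B)+16\Delta,\qquad\err_T(B)\le48\ell\,\err_T(G)+16\Delta.
\end{equation}
Now use Lemma~\ref{lem:noise} with $t=1$.
\end{proof}

\section{Proofs of Lemma \ref{lem:fit} and Theorem \ref{thm:tree}}\label{app:tree}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
\emph{The algorithm.} A task is a set $V\subseteq[K]$ whose elements stand for disjoint sets of original indices. The weight $w_u$ is the size of the set for which $u$ stands. We begin with $V=[K]$, each index standing for itself. A task with $m=|V|\le(1+\eta)k$ is finished, and becomes a node whose children are the sets for which its elements stand.

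Otherwise, for $a\in M\subset V$ with $2\le|M|\le m-1$, define
\[
\cut_a(M)=\sum_{u\in M,\ v\in V\setminus M}w_uw_v|U_{uv}-U_{av}|^2.
\]
The terms with $u=a$ vanish, so this is a directed cut on $V\setminus\{a\}$. Apply (F4) for every $a$ to find a pair $(a,M)$ that minimizes
\[
\frac{\cut_a(M)}{(|M|-1)(m-|M|)}
\]
within a factor $C\ell$. Draw $r\in M$ with probability proportional to $w_r$. Replace the task by the two tasks $M$ and $(V\setminus M)\cup\{r\}$. In the second, $r$ stands for the union of the sets represented in $M$.

A split preserves the sum of $|V|-1$ over all tasks, so there are fewer than $K$ splits. Substituting the tree of the first task for the leaf $r$ of the second gives a hierarchy $\That$ with branching at most $(1+\eta)k$.

\emph{Bookkeeping.} At every stage, each ordered pair of distinct original indices is assigned to an ordered pair $(u,v)$ in exactly one task, and $(u,v)$ receives $w_uw_v$ original pairs. A split reassigns $(u,v)$ to $(r,v)$ when $u\in M$ and $v\notin M$, and likewise with the coordinates exchanged. Let $U^j$ give each original pair the value of $U$ at its assigned pair after $j$ splits. Then $U^0=U$, the final matrix $U^\infty$ lies in $\calH(\That)$, and $\|U^{j+1}-U^j\|^2=2\cut_r(M)$.

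For any vectors $y_u$ with weighted mean $\bar y$ and any vector $z$,
\begin{equation}\label{eq:rep}
\E_r\sum_{u\in M}w_u|y_u-y_r|^2=2\sum_{u\in M}w_u|y_u-\bar y|^2\le2\sum_{u\in M}w_u|y_u-z|^2.
\end{equation}
In particular, $\E_r\cut_r(M)\le2\cut_a(M)$.

\emph{A cheap split exists.} Fix $T$ with branching at most $k$ and $H\in\calH(T)$ attaining $\err_k(U)$. For a task $V$ put
\[
\Phi(V)=\sum_{u\ne v\in V}w_uw_v|U_{uv}-H_{uv}|^2.
\]
In an unfinished task, $x=m-k$ is at least $\eta m/2$. Take a minimal node of $T$ that contains more than $m-x/2$ elements of $V$. Let $M_i$ be the nonempty intersections of its children with $V$. There are at most $k$ of them, so
\[
\sum_i(|M_i|-1)\ge x/2,\qquad m-|M_i|\ge x/2.
\]
For $v\in V\setminus M_i$, the value $H_{uv}$ is the same for all $u\in M_i$. Hence \eqref{eq:rep} gives $\sum_i\min_{a\in M_i}\cut_a(M_i)\le2\Phi(V)$, and the optimal ratio is at most $8\Phi(V)/x^2$. The chosen pair therefore satisfies
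\begin{equation}\label{eq:cheap}
\cut_a(M)\le C\eta^{-2}\ell\,\Phi(V)\,\frac gm,\qquad g=\min\{|M|-1,\ m-|M|\}.
\end{equation}

\emph{Summing over splits.} Because $r$ is drawn in proportion to its weight, the values of $\Phi$ on the two new tasks have expected sum $\Phi(V)$. Both new tasks have at most $m-g$ elements. So the sum of $\Phi(V)\ln|V|$ over all tasks decreases in conditional expectation by at least $\Phi(V)g/m$. This sum starts at $\err_k(U)\ln K$ and stays nonnegative. With \eqref{eq:cheap} we obtain
\begin{equation}\label{eq:incr}
\E\sum_j\|U^{j+1}-U^j\|^2\le C\eta^{-2}\ell^2\err_k(U).
\end{equation}

\emph{Each entry changes few times.} Follow one original pair. Let $w$ be the weight of the first coordinate of its assigned pair, and let $N$ count the changes of that coordinate. When a split raises $w$ to $w'$, the coordinate changes with probability $1-w/w'$. Other splits leave it unchanged. Since $2-w/w'\le w'/w$, the process $2^N/w$ is a supermartingale. Thus $\E2^N\le K$ at termination, and the same holds for the second coordinate.

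By Markov's inequality and a union bound, with probability at least $3/4$ no entry changes more than $C\ell$ times. On this event, Cauchy--Schwarz gives $\|U^\infty-U\|^2\le C\ell\sum_j\|U^{j+1}-U^j\|^2$. Together with \eqref{eq:incr} and Markov's inequality, this proves the claimed bound with probability at least $1/2$. Run the algorithm $\lceil\ell\rceil$ times and keep the tree with the smallest misfit.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Apply Lemma~\ref{lem:fit} to $G$, and write $\rho=C\eta^{-2}\ell^3$ for its ratio. Let $\Delta_0=C\sigma^2K^{3/2}\ell^{5/2}$ be the bound of Lemma~\ref{lem:noise} at $t=1$. By \eqref{eq:transfer}, with probability at least $1-2/K$,
\begin{equation}\label{eq:chain}
\err_{\That}(G)\le\rho\big(48\ell\,\err_k(B)+16\Delta_0\big),\qquad
\err_{\That}(B)\le48\ell\,\err_{\That}(G)+16\Delta_0.
\end{equation}
This proves part i.

For part ii, reject when $\err_{\That}(G)>\tau=\rho(48\ell\varepsilon^2+16\Delta_0)$. On the event \eqref{eq:chain}, the test does not reject under $H_0$. On the same event, failure to reject implies $\err_{(1+\eta)k}(B)\le48\ell\tau+16\Delta_0$, which excludes $H_1$ if its constant is large enough.
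\end{proof}

\section{Proof of Theorem \ref{thm:low}}\label{app:low}

Set all within-block probabilities to $1/2$, and define $\theta>0$ by $4\theta^2s^2=c_0K^{-1/2}$ for a small constant $c_0$. Let $\mu_0$ be the law of the $s^2$ edge indicators between two blocks when $B_{uv}=1/2$. Let $\mu_1$ be their law when $B_{uv}=1/2\pm\theta$ with a uniform sign. Put $\mu=(\mu_0+\mu_1)/2$ and $h=(\mu_1-\mu_0)/(\mu_1+\mu_0)$. Then $\E_\mu h=0$ and
\[
\gamma:=\E_\mu h^2\le\chi^2(\mu_1\|\mu_0)
=\tfrac12(1+4\theta^2)^{s^2}+\tfrac12(1-4\theta^2)^{s^2}-1
\le\cosh(4\theta^2s^2)-1\le c_0^2/K.
\]

For the null prior, draw independent uniform signs $\omega_u$. Independently for each pair of blocks, use $\mu_1$ if $\omega_u=\omega_v$ and $\mu_0$ otherwise. With probability $1-o(1)$ both sign classes have size at most $0.6K$, and then $\err_{0.6K}(B)=0$.

For the alternative prior, use $\mu$ independently on all $N=\binom K2$ pairs. The vector with coordinates $(B_{uv}-1/2)/\theta$, $u<v$, has independent centered entries in $[-1,1]$ with variance $1/2$. If $T$ has branching at most $0.9K$, then $\calH(T)$ contains the constants and has dimension at most $0.9N$. The expected squared distance from the vector to this subspace is therefore at least $N/20$. By (F3), the distance is at least $c\sqrt N$ except with probability $Ce^{-cN}$. There are at most $(2K)^{2K}$ hierarchies. Hence, with probability $1-o(1)$, we have $\err_{0.9K}(B)\ge c\theta^2K^2$, which is of order $\sigma^2K^{3/2}$.

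The likelihood ratio of the null mixture to the alternative mixture is $\E_\omega\prod_{u<v}(1+\omega_u\omega_vh_{uv})$. Its second moment equals
\[
\E_\omega\prod_{u<v}(1+\gamma\omega_u\omega_v)\le\E_\omega\exp\Big\{\frac\gamma2\Big(\sum_u\omega_u\Big)^2\Big\}\le(1-\gamma K)^{-1/2}.
\]
For small $c_0$ the two mixtures are within $1/4$ in total variation. The error probabilities of any test thus sum to at least $3/4-o(1)$. \qed

\section{Proof of Theorem \ref{thm:est}}\label{app:est}

The pair $(X^T,S^T)$ from Appendix~\ref{app:surr} is feasible. Since $S^T$ is an orthogonal projection of rank $2d(T)$, we have $\|S^T\|_F^2=2d(T)$. Optimality, \eqref{eq:Delta} and Lemma~\ref{lem:X} give
\begin{equation}\label{eq:basic}
\tfrac12Q_{\widehat X}(B)+\sigma^2\|\Shat\|_F^2\le6\ell\,\err_T(B)+2\sigma^2d(T)+2\Delta.
\end{equation}
The matrix $Z^3$ is independent of $\Shat$, and each of its independent variables occurs in two entries. Taking the symmetric part does not increase the distance to $B$. So \eqref{eq:bias} yields
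\[
\E\big[\|\Bhat-B\|^2\mid Y^1,Y^2\big]\le4Q_{\widehat X}(B)+2\sigma^2\|\Shat\|_F^2.
\]
Take expectations, and apply \eqref{eq:basic} and Lemma~\ref{lem:noise}. \qed

\section{Proof of Theorem \ref{thm:net}}\label{app:net}

Give $A$, $P$ and $H$ zero diagonals, and write $A_u,P_u,H_u$ for their rows. The events below do not depend on the admissible pair $(T,H)$.

\emph{Pairing vertices.} Solve an assignment problem to find a permutation $\pi$ without fixed points that maximizes $\sum_u\langle A_u,A_{\pi(u)}\rangle$. By (F3), with probability at least $1-1/n$,
\[
|\langle A_u,A_a\rangle-\langle P_u,P_a\rangle|\le C\sqrt{n\log n}\qquad\text{for all }u\ne a.
\]
A permutation $\pi_0$ that cycles each block of $H$ has no fixed points and satisfies $|H_u-H_{\pi_0(u)}|^2\le2$. For every permutation $\pi'$,
\[
\sum_u|P_u-P_{\pi'(u)}|^2=2\|P\|^2-2\sum_u\langle P_u,P_{\pi'(u)}\rangle.
\]
Comparing $\pi$ with $\pi_0$ therefore gives
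\[
\sum_u|P_u-P_{\pi(u)}|^2\le C\Lambda,\qquad\Lambda=\|P-H\|^2+n^{3/2}\sqrt{\log n}.
\]

Cut the cycles of $\pi$ into consecutive groups of size two or three. In this appendix, let $K\in[n/3,n/2]$ be the number of groups. Let $f_i,f_i'$ be the first two vertices of group $i$. Let $f(u)$ be the first vertex in the group of $u$, and put $\widetilde P_{uv}=P_{f(u)f(v)}$. Replacing the two coordinates one at a time shows that
\[
\|P-\widetilde P\|^2\le8\sum_u|P_u-P_{f(u)}|^2\le C\Lambda.
\]
For $i<j$, set $Y^1_{ij}=A_{f_if_j}$, $Y^2_{ij}=A_{f_i'f_j'}$ and $Y^3_{ij}=A_{f_if_j'}$, and extend by symmetry. Define $B^1,B^2,B^3$ from $P$ in the same way, and put $Z^j=Y^j-B^j$. The matrix $B=B^1$ is a principal submatrix of $P$, and $\|B^j-B\|^2\le\|P-\widetilde P\|^2\le C\Lambda$.

\emph{Uniformity over pairings.} The lists $(f_i,f_i')$ depend on $A$, so we treat all of the at most $n^{n+1}$ possible lists at once. For a fixed list, $Y^1,Y^2,Y^3$ use disjoint entries of $A$ and are independent. Put
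\[
\Psi=\sup_{X\in\calX}|Q_X(Y^1,Y^2)-Q_X(B,B^2)|=\sup_{X\in\calX}|Q_X(Y^2,Z^1)+Q_X(B,Z^2)|.
\]
Apply \eqref{eq:sym} and Lemma~\ref{lem:lin} with $h=\sigma=t=1$, conditioning on $Y^2$ for the first term. This shows that $\Psi$ has a median at most $C\ell^2n^{3/2}$. Changing one edge changes $\Psi$ by at most $4\ell$. By (F3), $\Psi\le C\ell^2n^{3/2}$ except with probability $n^{-2n}$.

Compute $\Shat$ from $Y^1,Y^2$ with $\sigma=1$. It is independent of $Z^3$, and $\|\Shat\|_\op\le1$ because it is doubly stochastic. By (F2), $\|\Shat Z^3\|^2\le C(\|\Shat\|_F^2+n\ell)$ except with probability $n^{-2n}$. By a union bound, both estimates hold for the chosen list with probability at least $1-1/n$.

\emph{Conclusion.} Cauchy--Schwarz and \eqref{eq:up} give
\[
|Q_X(B,B^2-B)|\le\tfrac12Q_X(B)+2\ell\|B^2-B\|^2.
\]
So \eqref{eq:Delta} holds with $\Delta\le\Delta_1:=C(\ell\|P-H\|^2+\ell^2n^{3/2})$. The restriction $T'$ of $T$ to the vertices $f_i$ has $\err_{T'}(B)\le\|P-H\|^2$. Inequalities \eqref{eq:transfer} and \eqref{eq:basic} used only \eqref{eq:Delta}, so they remain valid.

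Write $\Shat Y^3-B=(\Shat B-B)+\Shat(B^3-B)+\Shat Z^3$. By \eqref{eq:bias} and \eqref{eq:basic} for $T'$, we get $\|\Bhat-B\|^2\le C(d(T)+\Delta_1)$. Let $\widehat P$ equal $\Bhat_{ij}$ between groups $i$ and $j$, and zero within groups. Then $\|\widehat P-\widetilde P\|^2\le9\|\Bhat-B\|^2$. Finally clip $\widehat P$ to $[0,1]$, so that the exceptional events add at most $Cn$ to the risk. This proves the first claim.

For the second claim, \eqref{eq:chain} with $\Delta_1$ in place of $\Delta_0$ gives a tree on the groups whose misfit to $B$ is at most $C\eta^{-2}\ell^4\Delta_1$. Replace each leaf by a binary tree on its group. The resulting hierarchy has misfit to $\widetilde P$ at most nine times as large, and $\|P-\widetilde P\|^2\le C\Lambda$. \qed

\section{Proof of Theorem \ref{thm:motif}}\label{app:motif}

\emph{Upper bounds.} The class $\calR_q$ lies in a union of at most $K^{2K}$ subspaces of dimension at most $q^2+1$. Let $\Bhat$ minimize $\|Y^1-\Bhat\|$ over this union. Then $\|\Bhat-B\|^2\le2\langle Z^1,\Bhat-B\rangle$. So $\|\Bhat-B\|$ is at most twice the largest norm of the projection of $Z^1$ onto the span of $B$ and one of the subspaces. Part i follows from (F2) and a union bound. Part ii is Theorem~\ref{thm:est} with $d(T)\le Kq/2$.

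\emph{Reduction to cumulants.} For part iii we use two priors of the form $B_{uv}=1/2+\theta x_{uv}$ with $|x_{uv}|\le1$, where $16\theta^2s^2=(8D)^{-16}/5$. Within-block probabilities are $1/2$. Fix $e_0=\{1,2\}$ and put
\[
\Sigma_j=\sum_{e_1,\dots,e_j}\kappa(x_{e_0},x_{e_1},\dots,x_{e_j})^2,
\]
summing over sequences of pairs of distinct blocks. Each such pair carries $s^2$ observations. Cumulants of order at least two are multilinear and unchanged by adding constants. Thus (F5) bounds the mean squared error of a degree-$D$ estimator of $x_{e_0}$ from below by
\begin{equation}\label{eq:ld}
\E x_{e_0}^2-\sum_{j=0}^D5^{-j}(8D)^{-16j}\,\Sigma_j.
\end{equation}
We use the moment formula
\begin{equation}\label{eq:cum}
\kappa(x_{e_0},\dots,x_{e_j})=\sum_{\mathcal P}(-1)^{|\mathcal P|-1}(|\mathcal P|-1)!\prod_{I\in\mathcal P}\E\prod_{i\in I}x_{e_i},
\end{equation}
where $\mathcal P$ ranges over the partitions of $\{0,\dots,j\}$. The absolute values of the coefficients sum to at most $(j+1)^{j+1}$. A cumulant vanishes if its arguments split into two nonempty independent families.

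\emph{Unknown metablocks.} Give the blocks independent uniform labels in $[r]$, where $r=\lceil\sqrt K\rceil\ge4$. Let $x_{uv}$ indicate equal labels. Then $B\in\calR_q$, with a constant motif.

The cumulant vanishes unless the graph with edges $e_0,\dots,e_j$ is connected. Suppose it is connected and has $v\le j+2$ vertices. The moment of a part $I$ is $r^{-t}$, where $t$ is the size of a spanning forest of its edges. These forests together connect the graph, so each product in \eqref{eq:cum} is at most $r^{-(v-1)}$. At most $K^{v-2}v^{2j}$ sequences give $v$ vertices. Since $K\le r^2$, for $0\le j\le D$ we have
\[
\Sigma_j\le r^{-2}(j+1)^{2j+3}(j+2)^{2j}\le r^{-2}(8D)^{16j}.
\]
So \eqref{eq:ld} is at least $1/r-5/(4r^2)\ge1/(2r)$. Summing over all pairs gives risk at least $c\theta^2K^{3/2}$. This proves part iii when $q<32$.

\emph{Unknown matchings.} Let $q\ge32$. Fix $\lfloor K/q\rfloor$ metablocks of size $q$, the first being $[q]$, and make the remaining blocks singleton metablocks. Put $x_{uv}=0$ between metablocks. Within them put $x_{uv}=\xi_{\phi(u)\phi(v)}$, where $\phi$ is an independent uniform bijection onto $[q]$ on each metablock of size $q$. The symmetric sign matrix $\xi$ is deterministic and is chosen as follows.

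For a simple graph $\Gamma$ on $[q]$ with $e\ge1$ edges and $v$ non-isolated vertices, let $m_\Gamma=\E_\phi\prod_{ab\in\Gamma}x_{ab}$. This depends only on $\xi$ and the isomorphism type of $\Gamma$. If the entries of $\xi$ were independent uniform signs, then $\E_\xi m_\Gamma^2$ would be the probability that two random relabelings of $\Gamma$ have the same edges. This is at most $\binom qv^{-1}\le(2e)^{2e}q^{-v}$. There are at most $(2e)^{2e}$ types with $e$ edges. By Markov's inequality, the bounds
\begin{equation}\label{eq:quasi}
|m_\Gamma|\le(4e)^{2e}q^{-v/2}
\end{equation}
hold for all $\Gamma$ except with probability at most $\sum_{e\ge1}2^{-4e}<1$. Fix a matrix $\xi$ for which they hold.

By independence, only pairs inside the first metablock contribute to $\Sigma_j$. Also $\Sigma_0\le256/q^2\le1/4$. For $j\ge1$, let $\mathcal E$ be the set of distinct pairs among $e_0,\dots,e_j$, and let $v$ be the number of indices that they cover. The one sequence with $|\mathcal E|=1$ contributes at most $(j+1)^{2j+2}$.

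Suppose that $|\mathcal E|\ge2$. For a nonempty $J\subseteq\mathcal E$, replace the variables $x_e$, $e\in J$, by fresh independent uniform signs. The resulting cumulant is zero. In \eqref{eq:cum}, the replacement preserves the terms in which each $e\in J$ occurs an even number of times in every part, and it annihilates all other terms. Hence the preserved terms sum to zero. By inclusion--exclusion, we may restrict \eqref{eq:cum} to partitions in which every $e\in\mathcal E$ occurs an odd number of times in some part.

For such a partition, the product of moments is $\prod_Im_{\Gamma_I}$, where $\Gamma_I$ consists of the pairs occurring an odd number of times in $I$, and $m_\emptyset=1$. These graphs cover $\mathcal E$ and have at most $j+1$ edges in total. By \eqref{eq:quasi}, the product is at most $(4j+4)^{2j+2}q^{-v/2}$ in absolute value. At most $q^{v-2}v^{2j}$ sequences cover $v$ indices, and $v\le2j+2$. Therefore, for $1\le j\le D$,
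\[
\Sigma_j\le(j+1)^{2j+2}+(2j+2)^{2j+1}(4j+4)^{6j+6}\le(8D)^{16j}.
\]
So \eqref{eq:ld} is at least $1-1/4-1/4=1/2$. Summing over the $\lfloor K/q\rfloor q(q-1)$ ordered pairs inside metablocks gives risk at least $c\theta^2Kq$. Since $\theta^2=c\sigma^2D^{-16}$, the two priors together prove part iii. \qed

\end{document}
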